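# Exact Limits of Assisted Learning: Additive Surrogates and Belief Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

Organizations that hold different features of the same examples would like to predict as well as if they had pooled their data. Gradient Assisted Learning (GAL) aims at the best additive combination of their local models, which leaves open whether another protocol can guarantee more. We determine the best distribution-free guarantee, as a function of the joint law of the label and the outputs of any tuple of local models. The number of organizations is fixed, the sets of labels, predictions, and local outputs are finite, and the local classes have VC dimension at most $d$. With unlimited rounds, the optimal guarantee is the risk of the best additive model under an explicit convex surrogate, and a variant of GAL attains it. With a fixed number $T$ of rounds, it is the worst-case Bayes risk given the organizations' belief hierarchies of order $T$. Both values are attained to any fixed accuracy with $O(d)$ bits. Improving either by a constant requires $2^{\Omega(d)}$ bits, for arbitrary messages and any sample size.

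## 1 Introduction

A hospital, a laboratory, and an insurer may each hold a model that captures one aspect of a patient. With pooled data, they could select these models jointly and combine the outputs by any rule. Assisted learning [1, 2] tries to recover this performance by exchanging a few values per example.

Diao, Ding, and Tarokh [1] showed that an abstract form of GAL converges to the best sum of local models. They noted that this sum can be worse than the centralized predictor, and attributed the gap to the ban on sharing data and to the additive structure. They also observed that a few rounds often suffice in experiments. How much of the gap is unavoidable for every protocol, and how much can be learned in a given number of rounds?

Our approach is as follows. Take one model from each organization, and let $\mu$ be the joint law of their outputs and the label. We ask what risk can be guaranteed whenever such models exist in the local classes. Without a limit on rounds, the obstacle is a variable given which no single output says anything about the label. An organization then cannot tell its useful model from decoys. Linear programming duality turns the worst such obstacle into a convex loss for an additive model. With a limit on rounds, each round exposes one more level of what the organizations believe about the label and about each other. The contributions below hold for a fixed number of organizations and finite alphabets, except where stated.

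- **Unlimited rounds.** We identify the optimal guarantee $V(\mu)$ among protocols with communication subexponential in $d$, and attain it by residual exchange (Theorem 1). For binary classification, it is exactly half the best additive hinge loss.
- **A fixed number of rounds.** We identify the optimal guarantee $V_T(\mu)$ among such protocols with $T$ rounds, and show that $V\le V_T\le V+O(1/T)$ (Theorem 2).
- **Centralized performance.** A noiseless rule for combining local models can be learned under all distributions with subexponential communication exactly when every pair of its classes is additively separable. For Boolean rules and a growing number of organizations, polynomial samples and communication suffice exactly when the rule is a threshold function with inverse-polynomial margin (Section 4).

## 2 Related work

**Assisted Learning** The protocols of [1, 2, 3] exchange residuals or fitted values and are analyzed against linear or additive benchmarks. We optimize over protocols and derive the benchmark.

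**Collaborative Prediction** Agreement can be reached cheaply [4], and it implies accuracy for substitutable signals [5]. The closest work is that of Collina et al. [6], whose distribution-free protocols compete with a joint class under a weak learning condition. For prescribed prediction-passing rules on networks, tight rates against linear benchmarks are known [7, 8, 9]. Our theorems give a matching converse for arbitrary messages at every $\mu$, including those where aggregation is only partial.

**Surrogate Losses and Boosting** The hinge loss is essentially optimal among convex surrogates for linear classification [10]. Related dualities characterize learning from statistical queries [11, 12]. Our surrogate is built from the polyhedral Bayes risk, in the spirit of [13], and its optimality is among communication protocols. Algorithm 2 adapts the energy increment argument behind weak regularity [14] and multicalibration [15].

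**Belief Hierarchies** The compact spaces of higher-order beliefs are due to Mertens and Zamir [16]. Such beliefs have been used in forecast aggregation; see [17] and its references. The definition of $V$ resembles union information [18], but depends on the whole joint law rather than on the separate label-to-output channels.

**Communication Lower Bounds** Hiding one useful coordinate among many is the direct-sum method of [19], used for statistical problems in [20, 21]. Our $T$-round construction borrows the layered structure of pointer chasing [22]. Its layers encode an arbitrary belief hierarchy, which makes the resulting risk bound exact.

## 3 Optimal Assisted Learning

### 3.1 Notation

There are $M$ organizations. The label set $\mathcal Y$, the prediction set $\mathcal A$, and the set $\mathcal Z$ of local outputs are finite, and the loss is $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We write $\Delta(\cdot)$ for a set of probability laws, $e_y$ for a coordinate vector, and $\mathbb E_N$ for the average over $N$ training examples. Define
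$$h(p)=\min_{a\in\mathcal A}\sum_y p_y\ell(a,y),\qquad R(Y\mid W)=\mathbb E\,h\big(\mathrm{Law}(Y\mid W)\big).$$
Thus $R(Y\mid W)$ is the Bayes risk given $W$. Constants $C$ depend only on $M$, the three alphabets, and $\ell$.

### 3.2 Problem

Examples $(X_1,\dots,X_M,Y)$ are i.i.d. from an unknown law. Organization $m$ sees $X_m$ and has a countable class $\mathcal F_m$ of measurable $\mathcal Z$-valued models. The problem has *dimension at most $d$*, where $d\ge1$, if each family
$$\mathcal C_m=\{\{x:f(x)=z\}:f\in\mathcal F_m,\ z\in\mathcal Z\}$$
has VC dimension at most $d$.

For $f\in\prod_m\mathcal F_m$, put $Z_m=f_m(X_m)$ and $Z=(Z_1,\dots,Z_M)$. We call the law $\mu_f$ of $(Z,Y)$ a *profile* of the problem. A centralized learner attains $\inf_f R(Y\mid Z)+\varepsilon$ from $O(d/\varepsilon^2)$ examples.

In a *protocol*, each organization receives its own features for $N$ training examples and one test example. The label holder, Alice, first announces the training labels. In each round, all organizations then broadcast simultaneously. Alice predicts the test label from the transcript and the training labels, and the *risk* is her expected loss. Her own features, if any, enter through her messages.

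Randomness and computation are unrestricted. Each message belongs to a prefix-free code determined by the earlier rounds. The protocol uses $B$ bits if every permitted transcript has length at most $B$.

Our lower bounds make the classes public and the announcement of labels free. Our algorithms pay for the labels, and each organization needs to know only its own class. They use the test example only to evaluate models already selected, as in the prediction stage of GAL.

We seek the smallest function $\Gamma$ for which the oracle inequality
$$\text{risk}\le\inf_f\Gamma(\mu_f)+\varepsilon \tag{1}$$
can hold on all problems of dimension at most $d$, with $2^{o(d)}$ bits for each fixed $\varepsilon>0$.

### 3.3 The Surrogate GAL Algorithm

For $(Z,Y)\sim\mu$, call a jointly distributed, finite-valued variable $W$ *admissible* if $Z_m\perp Y\mid W$ for each $m$ separately. Define
$$V(\mu)=\sup_{W\text{ admissible}}R(Y\mid W).$$

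For each $a\in\mathcal A$, the laws $p\in\Delta(\mathcal Y)$ for which $a$ is optimal form a polytope. Let $\mathcal P$ be the finite set of vertices of these polytopes. A *score* $s=(s_p)_{p\in\mathcal P}$ has one vector $s_p\in\mathbb R^{\mathcal Y}$ for each vertex. The surrogate loss is
$$L(s,y)=\max_{p\in\mathcal P}\{h(p)-\langle s_p,e_y-p\rangle\}.$$

Let $L_\beta$ replace this maximum by $\beta\log\sum_p\exp(\cdot/\beta)$. Then $L\le L_\beta\le L+\beta\log|\mathcal P|$, and $L_\beta$ is convex with a $(2/\beta)$-Lipschitz gradient. Lemma 1 in the Appendix supplies a constant $\Lambda$ and a decoder $\alpha(s)\in\Delta(\mathcal A)$ whose expected loss is at most $L(s,y)$ for every $y$.

> **Algorithm 1: Surrogate GAL**
>
> **Learning Stage.** Set $F^0=0$ and $\beta=T^{-1/2}$. For $t=1,\dots,T$:
> 1. Compute the pseudo-residual $r=-\nabla_s L_\beta(F^{t-1}(X),Y)$ on the training set.
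> 2. For each score coordinate $c$, organization $m$ selects $g_{m,c}\in\{\pm\mathbf 1_A:A\in\mathcal C_m\}$ maximizing $\mathbb E_N[r_c\,g_{m,c}(X_m)]$. It broadcasts the fitted values.
> 3. Set $F^t=(1-\eta_t)F^{t-1}+\eta_t\Lambda\sum_m g_m$, where $\eta_t=2/(t+1)$.
>
> **Prediction Stage.** Gather the values of the selected functions at the test example, and predict according to $\alpha(F^T(X))$.

This follows the residual exchange of GAL, with the loss $L_\beta$, a correlation-maximizing local step, and preset weights and step sizes.

**Theorem 1.** *In the setting of Sections 3.1 and 3.2, the following hold.*

*(a) For every $\mu$,*
$$V(\mu)=\min_{u_1,\dots,u_M}\mathbb E_\mu L\Big(\sum_m u_m(Z_m),Y\Big),$$
*where each $u_m$ maps $\mathcal Z$ to scores.*

*(b) On every problem of dimension at most $d$, Algorithm 1 uses at most $CNT$ bits and has risk at most*
$$\inf_fV(\mu_f)+C\big(\sqrt{d/N}+1/\sqrt T\big).$$

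*(c) Let $X_m\in\mathcal Z^K$, and let $\mathcal F_m$ consist of the $K$ coordinate functions. For every $\mu$, every $N$, and every $B$-bit protocol with any number of rounds, some distribution having $\mu$ as a profile gives risk at least*
$$V(\mu)-\sqrt{MB/K}.$$

Part (b) gives (1) with $\Gamma=V$ and $O(d/\varepsilon^4)$ bits. The classes in part (c) have dimension at most $\log_2(K|\mathcal Z|)$. Hence every $\Gamma$ attainable with $2^{o(d)}$ bits satisfies $\Gamma(\mu)\ge V(\mu)$ at every $\mu$.

### 3.4 Assistance with a Fixed Number of Rounds

An *information structure* for $\mu$ consists of $Y$ and signals $S_1,\dots,S_M$ in standard Borel spaces, where $Z_m$ is a function of $S_m$ and $(Z,Y)\sim\mu$. Starting from $\theta^0=Y$, define
$$b_m^t=\mathrm{Law}(\theta^{t-1}\mid S_m),\qquad H_m^t=(b_m^1,\dots,b_m^t),\qquad H^t=(H_1^t,\dots,H_M^t),\qquad\theta^t=(Y,H^t).$$
Thus $b_m^1$ is a belief about the label, and $b_m^2$ is a belief about the label and everyone's first beliefs. Define
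$$V_T(\mu)=\sup_{\text{information structures for }\mu}R(Y\mid H^T).$$

The variable $\theta^t$ lies in the compact metrizable space $\Theta^t=\Theta^{t-1}\times\Delta(\Theta^{t-1})^M$, where $\Theta^0=\mathcal Y$ and laws carry the weak topology. Fix a sequence $(\varphi_{t,i})_{i\ge1}$ dense in the unit ball of continuous functions on $\Theta^{t-1}$. The map $\Phi_t=(2^{-i}\varphi_{t,i})_{i\ge1}$ takes values in the unit ball of the space of square-summable sequences. Below, conditioning on a list of models means conditioning on their values.

> **Algorithm 2: Belief Exchange**
>
> **Learning Stage.** Fix $\delta>0$ with $\delta^{-2}$ an integer, and put $k_t=(1+\delta^{-2})^{T-t}$. Each organization starts with an empty list $G_m$. Set $\theta^0=Y$ on the training set. For $t=1,\dots,T$:
> 1. Organization $m$ repeatedly appends to $G_m$ a list $G'$ of at most $k_t$ members of $\mathcal F_m$, as long as some such list satisfies
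> $$\mathbb E_N\big\|\mathbb E_N[\Phi_t(\theta^{t-1})\mid G_m,G']-\mathbb E_N[\Phi_t(\theta^{t-1})\mid G_m]\big\|^2>\delta^2.$$
> 2. It broadcasts the training values of the new members.
> 3. Everyone sets $b_m^t$ to the empirical conditional law of $\theta^{t-1}$ given $G_m$, and forms $\theta^t$.
>
> **Prediction Stage.** Gather the test values of $G_1,\dots,G_M$, and apply the empirically best rule based on these lists.

In both algorithms, the test values can be attached to the messages of round $T$.

**Theorem 2.** *In the setting of Sections 3.1 and 3.2, let $T\ge1$.*

*(a) For every $\varepsilon>0$, there are $\delta$ and $C_{T,\varepsilon}$, independent of $d$, with the following property. On every problem of dimension at most $d$, Algorithm 2 attains risk at most $\inf_fV_T(\mu_f)+\varepsilon$ with $T$ rounds and at most $C_{T,\varepsilon}d$ examples and bits.*

*(b) For every $\mu$ and $K$, there are classes of at most $K^T$ models each, on $TK+|\mathcal Y|$ real features per organization, with the following property. For every $N$ and every $T$-round, $B$-bit protocol, some distribution having $\mu$ as a profile gives risk at least*
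$$V_T(\mu)-T\sqrt{M(B+M)/K}.$$

*(c) For every $\mu$, we have $V(\mu)\le V_T(\mu)\le V(\mu)+C/T$.*

The classes in part (b) have dimension at most $\log_2(K^T|\mathcal Z|)$. For fixed $T$, the smallest $\Gamma$ in (1) is therefore $V_T$. Both theorems are proved in Appendix B.

## 4 Case Studies

This section uses the zero-one loss.

### 4.1 Binary Classification

**Corollary 1.** *For $\mathcal Y=\{\pm1\}$,*
$$V(\mu)=\frac12\min_{v_m:\mathcal Z\to\mathbb R}\mathbb E_\mu\Big(1-Y\sum_m v_m(Z_m)\Big)_+.$$

*Proof.* The set $\mathcal P$ consists of the two point masses and the uniform law $\bar p$. The term $p=e_y$ in $L(s,y)$ is zero, so it is optimal to set the scores of both point masses to zero. The term $\bar p$ equals $(1-yv)/2$, where $v=s_{\bar p,+}-s_{\bar p,-}$. Apply Theorem 1(a). ∎

### 4.2 Comparison with Centralized Learning

Suppose that $Y=g(Z)$, so that the centralized risk is zero. Call two classes *additively separable* if some function $\sum_m v_m(z_m)$ is positive on one and negative on the other, within the support of $Z$.

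**Corollary 2.** *For $Y=g(Z)$, we have $V(\mu)=0$ if and only if every pair of classes is additively separable. If some pair is not, then $V(\nu)=1/2$ for some $\nu$ supported within the support of $\mu$.*

*Proof.* Encode $z$ by the indicators of its coordinate values. By strict separation of polytopes, classes $y,y'$ are inseparable exactly when they support laws $\kappa_y,\kappa_{y'}$ with the same $M$ marginals.

If $V(\mu)>0$, then two labels have positive probability given some value of an admissible $W$. The two conditional laws of $Z$ form such a pair.

Conversely, given such a pair, let $\nu$ choose $Y$ uniformly from $\{y,y'\}$ and draw $Z\sim\kappa_Y$. A constant $W$ is admissible, so $V(\nu)=1/2$. Write $\mu=\eta\nu+(1-\eta)\mu'$ with $\eta>0$. Let $W$ be a special symbol on the first component and $(Z,Y)$ on the second. This gives $V(\mu)\ge\eta/2$. ∎

The usual additive model with one score per class does not attain this benchmark. Divide nine organizations with outputs $\pm1$ into three triples, with sums $\sigma_1,\sigma_2,\sigma_3$. Let class $i$ be the set where $\sigma_i>0>\sigma_{i-1}$, with indices modulo three, and let $Z$ be uniform on the union of the classes. The sum $\sigma_i$ separates classes $i$ and $i+1$, so $V=0$.

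Suppose that additive scores $F_1,F_2,F_3$ always had a correct, strict maximizer. Averaging over permutations within triples makes them affine in $\sigma$. The point $(1,3,-1)$ is in class 1 and $(-1,1,-3)$ is in class 2, so $F_1-F_2$ strictly increases along $(1,1,1)$. Cyclic shifts show the same for $F_2-F_3$ and $F_3-F_1$. This is impossible because the three differences sum to zero.

### 4.3 Many Organizations

For $g:\{\pm1\}^M\to\{\pm1\}$, define the margin
$$\gamma(g)=\max_{\|w\|_1\le1}\ \min_z\ g(z)\Big(w_0+\sum_m w_mz_m\Big).$$

**Corollary 3.** *Let $(g_M)$ be a sequence of Boolean rules. Error $1/4$ is attainable on all problems with $Y=g_M(f_1(X_1),\dots,f_M(X_M))$, $f_m\in\mathcal F_m$, using $\mathrm{poly}(M,d)$ examples and bits for all large $M$, if and only if $\gamma(g_M)\ge1/\mathrm{poly}(M)$ for all large $M$.*

*Proof.* Write $\gamma=\gamma(g_M)$. Under any weighting of the examples, a constant or some $\pm f_m$ has correlation at least $\gamma$ with $Y$. If $\gamma>0$, AdaBoost [23] therefore reaches zero training error in $O(\gamma^{-2}\log N)$ rounds of $O(MN)$ bits. The VC bound for weighted votes [23] proves sufficiency.

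For necessity, the minimax theorem gives a law of $Z$ with $|\mathbb EY|\le\gamma$ and $|\mathbb E[YZ_m]|\le\gamma$ for all $m$. The total variation distance between the law of $(Y,Z_m)$ and the product of its marginals is $|\mathrm{Cov}(Y,Z_m)|/2\le\gamma$. We can thus couple each $Z_m$ to a variable $Z'_m$ independent of $Y$, with $\Pr(Z'_m\ne Z_m)\le\gamma$.

Apply the proof of Theorem 1(c) to $(Z',Y)$ with constant $W$. Replacing the planted $Z'$ by $Z$ changes the data with probability at most $(N+1)M\gamma$. Some problem of the stated form therefore has error at least
$$\tfrac12-(N+2)M\gamma-\sqrt{MB/K}.$$
Take $K=2^M$, so that $d\le M+1$. ∎

### 4.4 Number of Assistance Rounds

No number of rounds independent of the alphabets suffices. Let $M=2$ and $\mathcal Z=\{1,\dots,q\}$. Let $(Z_1,Z_2,Y)$ be uniform on the triples $(i,i,+1)$ for $i\le q$ and $(i,i+1,-1)$ for $i<q$. Since $Y=2(Z_1-Z_2)+1$, we have $V=0$.

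Take $S_m=Z_m$. The signal values are the vertices of a path whose $2q-1$ edges have alternating labels. By induction, all vertices of organization $m$ at distance at least $t$ from both ends have the same $H_m^t$. Hence $H^T$ is constant on all but $2T$ edges, and
$$V_T(\mu)\ge\frac12-\frac{T+1}{2q}.$$

## 5 Conclusion

We determined the optimal distribution-free oracle inequality for assisted learning with finite alphabets and subexponential communication. With unlimited rounds, an additive model attains it, provided that the loss and the score space are chosen correctly. The remaining gap to centralized learning is forced by communication. With $T$ rounds, the optimal guarantee is determined by beliefs of order $T$.

# Appendix

## A Additional Discussions

### A.1 The cost of exceeding the oracle

For the classes in Theorem 1(c) and fixed accuracy, $O(\log K)$ bits attain $V$, and $\Omega(K)$ bits are needed to improve on it. Pooling $O(\log K)$ complete records attains the centralized risk with $O(K\log K)$ bits. Any constant improvement thus costs as much as sharing the data, up to a logarithmic factor.

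A similar statement holds for arbitrary finite, public, binary classes with dual VC dimension $K$. Each such class has $K$ members on which every output pattern is realized, so the instance of Theorem 1(c) embeds in it. Conversely, Sauer's lemma shows that $O(K\log|\mathcal F_m|)$ bits describe the outputs of all members on one example.

### A.2 Scope and future work

The lower bounds are worst-case over problems with a given profile. Further promises, such as Gaussian features or $Y\perp X\mid Z$, may permit a smaller risk. Limited communication does not by itself provide privacy.

The constant in Theorem 2(a) comes from compactness and is not explicit, and Algorithm 2 searches over tuples of local models. An efficient algorithm attaining $V_T$ remains open, as does the sharp rate in Theorem 2(c) for a fixed $\mu$.

## B Theoretical Analysis

### B.1 Duality and the guarantee of Algorithm 1

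**Lemma 1.** *There is a measurable decoder with $\sum_a\alpha_a(s)\ell(a,y)\le L(s,y)$ for all $s,y$. Theorem 1(a) holds, and the supremum defining $V$ is attained. There is a constant $\Lambda$, independent of $\mu$, such that some minimizer satisfies $\sum_z|u_{m,c}(z)|\le\Lambda$ for all $m$ and all score coordinates $c$.*

*Proof.* For $p\in\mathcal P$, keeping only the term $p$ in $L$ gives
$$\sum_yp_yL(s,y)\ge h(p). \tag{2}$$
Every $p\in\Delta(\mathcal Y)$ lies in a polytope with vertices in $\mathcal P$ on which $h$ is linear. So (2) holds for all $p$. By the minimax theorem,
$$\min_{\alpha\in\Delta(\mathcal A)}\max_y\Big\{\sum_a\alpha_a\ell(a,y)-L(s,y)\Big\}=\max_{p\in\Delta(\mathcal Y)}\Big\{h(p)-\sum_yp_yL(s,y)\Big\}\le0.$$
Take $\alpha(s)$ to be the minimizer of least Euclidean norm. In particular, $L\ge0$.

Let $u(z)=\sum_mu_m(z_m)$, and let $W$ be admissible. Additivity gives $\mathbb E[u(Z)\mid W,Y]=\mathbb E[u(Z)\mid W]$. Jensen's inequality and (2) then give
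$$\mathbb EL(u(Z),Y)\ge\mathbb EL\big(\mathbb E[u(Z)\mid W],Y\big)\ge R(Y\mid W).$$

For the reverse inequality, linear programming duality yields
$$\min_u\mathbb EL(u(Z),Y)=\max_W\inf_u\mathbb E\big[h(W)-\langle u(Z)_W,e_Y-W\rangle\big].$$
Here $W$ ranges over $\mathcal P$-valued variables with an arbitrary conditional law given $(Z,Y)$. The infimum is finite exactly when
$$\mathbb E[\mathbf 1\{W=p,Z_m=z\}(e_Y-p)]=0\quad\text{for all }p,m,z.$$
This says that $\mathrm{Law}(Y\mid W,Z_m)=W$ for each $m$. Such a $W$ is admissible, and its value is $\mathbb Eh(W)=R(Y\mid W)$. This proves equality and attainment.

Finally, the primal program minimizes $\sum_{z,y}\mu(z,y)\tau(z,y)$ over the polyhedron
$$\{(u_1,\dots,u_M,\tau):\tau(z,y)\ge L(u(z),y)\text{ for all }z,y\},$$
which does not depend on $\mu$. The optimal set is one of its finitely many nonempty faces. Choosing one point in each face gives $\Lambda$. ∎

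*Proof of Theorem 1(b).* Let $\mathcal K$ be the set of score functions whose coordinates all lie in
$$\Lambda\sum_m\mathrm{conv}\{\pm\mathbf 1_A:A\in\mathcal C_m\}.$$
Fix $f$, and take the minimizer of Lemma 1 for $\mu_f$. Then $F^*=\sum_mu_m\circ f_m$ lies in $\mathcal K$ and has expected surrogate loss $V(\mu_f)$.

Algorithm 1 is the Frank–Wolfe method for $\mathbb E_NL_\beta$ on $\mathcal K$. For a convex objective with a $\lambda$-Lipschitz gradient on a compact convex set of diameter $D$, this method has error $O(\lambda D^2/T)$ [24]. In the empirical $L^2$ norm, we may take $\lambda=2/\beta$ and $D\le C$. Therefore
$$\mathbb E_NL(F^T,Y)\le\mathbb E_NL(F^*,Y)+\beta\log|\mathcal P|+\frac C{\beta T}.$$

The loss $L$ is $\sqrt2$-Lipschitz in the score. The vector contraction inequality [25] bounds the Rademacher complexity of $L\circ\mathcal K$ by a constant times the sum of the complexities of the coordinates of $\mathcal K$. Each is at most $C\sqrt{d/N}$, since convex hulls do not increase Rademacher complexity. Symmetrization gives
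$$\mathbb E\sup_{F\in\mathcal K}(\mathbb E-\mathbb E_N)L(F(X),Y)\le C\sqrt{d/N}.$$
Combine these bounds with the decoder. Each round transmits $O(N)$ bits, because the residuals can be computed from the labels and earlier broadcasts. ∎

### B.2 The lower bound for unlimited rounds

**Lemma 2.** *Let $\xi_1,\dots,\xi_K,\xi'$ be independent, and let $E$ be an event determined by them with probability $a>0$. Put $a_k(\xi_k)=\Pr(E\mid\xi_k)$. Then*
$$\frac1K\sum_k\mathbb E\big(1-a_k(\xi_k)/a\big)_+\le\sqrt{\frac{\log(1/a)}{2K}}.$$

*Proof.* The $k$th term is the total variation distance between the laws of $\xi_k$ with and without conditioning on $E$. The conditioned joint law has relative entropy $\log(1/a)$ with respect to the original one. Since the original law is a product, the marginal relative entropies sum to at most $\log(1/a)$. Apply the Pinsker and Cauchy–Schwarz inequalities. ∎

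*Proof of Theorem 1(c).* Fix an admissible $W$. For $J\in\{1,\dots,K\}$, generate an example by drawing $(W,Z,Y)$ and setting coordinate $J$ of $X_m$ to $Z_m$. Draw all other coordinates of $X_m$ independently from $\mathrm{Law}(Z_m\mid W)$. Each of these $K$ distributions has $\mu$ as a profile.

We bound the average risk for uniform $J$, so we may fix the protocol's randomness. Bold letters denote columns of $N+1$ examples. Let $P$ be the joint law of $\omega=(J,\mathbf W,\mathbf Z,\mathbf Y)$ and the transcript $\pi$. Let $Q$ be their law when the planted columns in the inputs are also replaced by independent decoys.

Given $(\mathbf W,\mathbf Y)$, let $a_m$ be the probability that an all-decoy input of organization $m$ is consistent with $\pi$. Let $a'_m$ be this probability with column $J$ fixed to $\mathbf Z_m$. The inputs are independent given $\omega$, so
$$Q(\pi\mid\omega)=\prod_ma_m,\qquad P(\pi\mid\omega)=\prod_ma'_m.$$

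Under $Q$, condition on $(\pi,\mathbf W,\mathbf Y)$. Then $J$ is uniform and independent of $\mathbf Z_m$. By admissibility, $\mathbf Z_m$ has the law of a decoy column. Lemma 2 gives
$$\mathrm{TV}(P,Q)\le\sum_m\mathbb E_Q(1-a'_m/a_m)_+\le\sum_m\mathbb E_Q\sqrt{\frac{\log(1/a_m)}{2K}}\le\sqrt{\frac{MB}{2K}}.$$
The last step uses $\sum_m\mathbb E_Q\log(1/a_m)=\mathbb E_Q\log(1/Q(\pi\mid\omega))\le B$.

Under $Q$, the prediction depends on the test triple $(W,Z,Y)$ only through $W$. Its risk is at least $R(Y\mid W)$. The risk under $P$ is therefore at least $R(Y\mid W)-\sqrt{MB/K}$. Choose $W$ to attain $V(\mu)$. ∎

### B.3 The guarantee of Algorithm 2

Consider laws $\lambda$ of $(\theta^T,Z)$ on the compact space $\Theta^T\times\mathcal Z^M$, and write $\mu_\lambda$ for the marginal of $(Z,Y)$. Call $\lambda$ *$\delta$-consistent* if
$$\Big|\mathbb E_\lambda\Big[\psi(H_m^T,Z_m)\Big(\varphi_{t,i}(\theta^{t-1})-\int\varphi_{t,i}\,db_m^t\Big)\Big]\Big|\le2^i\delta \tag{3}$$
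for all $m$, $t\le T$, $i\ge1$, and continuous $\psi$ with $|\psi|\le1$.

**Lemma 3.** *The function $V_T$ is concave, and its defining supremum is attained. For each $\varepsilon>0$, there is $\delta>0$ such that every $\delta$-consistent law satisfies $R_\lambda(Y\mid H^T)\le V_T(\mu_\lambda)+\varepsilon$.*

*Proof.* Every information structure induces a $0$-consistent law. Conversely, $0$-consistency says that $b_m^t=\mathrm{Law}(\theta^{t-1}\mid H_m^T,Z_m)$. By induction on $t$, the coordinates $b_m^t$ are then the beliefs generated by the signals $S_m=(H_m^T,Z_m)$. Thus $V_T(\mu)$ is the supremum of $R_\lambda(Y\mid H^T)$ over $0$-consistent laws with marginal $\mu$.

The integrands in (3) are continuous, so the $0$-consistent laws form a convex, weakly compact set. Also,
$$R_\lambda(Y\mid H^T)=\inf_\chi\mathbb E_\lambda\sum_a\chi_a(H^T)\ell(a,Y),$$
where $\chi$ ranges over continuous maps into $\Delta(\mathcal A)$. This holds because continuous rules are dense among measurable rules in $L^1(\lambda)$. Hence $R_\lambda$ is concave and upper semicontinuous in $\lambda$, which proves the first two claims.

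If the last claim fails, there are $(1/k)$-consistent laws $\lambda_k$ with $R_{\lambda_k}>V_T(\mu_{\lambda_k})+\varepsilon$. Pass to a subsequence converging weakly to a $0$-consistent law $\lambda$. Since the alphabets are finite, $\mu_{\lambda_k}\ge(1-\eta_k)\mu_\lambda$ entrywise for some $\eta_k\to0$. Concavity and nonnegativity give $V_T(\mu_{\lambda_k})\ge(1-\eta_k)V_T(\mu_\lambda)$. Upper semicontinuity now gives $R_\lambda\ge V_T(\mu_\lambda)+\varepsilon$, a contradiction. ∎

*Proof of Theorem 2(a).* Choose $\delta$ from Lemma 3 for accuracy $\varepsilon/2$, decreasing it so that $\delta^{-2}$ is an integer.

Each append in round $t$ raises $\mathbb E_N\|\mathbb E_N[\Phi_t(\theta^{t-1})\mid G_m]\|^2$ by more than $\delta^2$. This quantity lies in $[0,1]$, so the round adds at most $\delta^{-2}k_t$ models. The number added after round $t$ is therefore at most
$$\sum_{s>t}\delta^{-2}k_s=k_t-1.$$
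In particular, each final list has fewer than $k_0$ members.

Fix $f$ and put $Z_m=f_m(X_m)$. Let $G_m^t$ be the list at the end of round $t$. Let $G'$ consist of $f_m$ and all members added later. It has at most $k_t$ members, so the stopping condition of round $t$ applies to it.

The pair $(H_m^T,Z_m)$ is a function of the values of $(G_m^t,G')$. Writing $\varphi=\varphi_{t,i}(\theta^{t-1})$, the empirical version of the left side of (3) is
$$\big|\mathbb E_N\big[\psi\cdot(\mathbb E_N[\varphi\mid G_m^t,G']-\mathbb E_N[\varphi\mid G_m^t])\big]\big|\le2^i\delta$$
by the Cauchy–Schwarz inequality. So the empirical law of $(\theta^T,Z)$ is $\delta$-consistent.

The values of the final lists determine $H^T$. By Lemma 3, the training risk is at most $V_T(\hat\mu_f)+\varepsilon/2$, where $\hat\mu_f$ is the empirical profile. Concavity gives $\mathbb EV_T(\hat\mu_f)\le V_T(\mu_f)$.

The predictor is specified by at most $Mk_0|\mathcal Z|$ sets from families of VC dimension at most $d$, and by one of boundedly many lookup tables. For $N\ge d$, Sauer's lemma bounds the number of its possible loss vectors by $(eN/d)^{C'd}$, with $C'$ independent of $d$ and $N$. Symmetrization bounds the expected generalization gap by $O(\sqrt{C'd\log(eN/d)/N})$. This is at most $\varepsilon/2$ when $N$ is a sufficiently large constant multiple of $d$. The communication is a constant multiple of $N$. ∎

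### B.4 The lower bound for $T$ rounds

*Proof of Theorem 2(b).* Fix an information structure attaining $V_T(\mu)$, and put $H_m^{T+1}=(H_m^T,Z_m)$. For $t\le T$, the variable $H_m^t$ is a function of $S_m$ and contains $\mathrm{Law}(\theta^{t-1}\mid S_m)$. Hence
$$S_m\perp\theta^{t-1}\mid H_m^t. \tag{4}$$

**Step 1: Splitting the hierarchy into layers.** A probability kernel into a standard Borel space can be realized as a measurable function of its argument and a uniform variable [26]. For $1\le t\le T$, choose $\Psi_m^t$ so that $(H_m^t,\Psi_m^t(H_m^t,U))$ has the law of $(H_m^t,H_m^{t+1})$, where $U$ is independent and uniform on $[0,1]$.

Using fresh noise for each $(m,t)$, draw $U_m^t$ from the conditional law of $U$ given that pair, evaluated at $(H_m^t,H_m^{t+1})$. Then:

- $H_m^{t+1}=\Psi_m^t(H_m^t,U_m^t)$ almost surely;
- $U_m^t$ is uniform and independent of $H_m^t$;
- $U_m^t$ is a function of $H_m^{t+1}$ and its own noise.

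Put $U_m^0=H_m^1$. We claim that
$$U_m^t\ \text{ is independent of }\ \big(Y,\ U_m^{0:t-1},\ (U_{m'}^{0:t-2})_{m'\ne m}\big). \tag{5}$$
The variables on the right are functions of $\theta^{t-1}$, $H_m^t$, and noise not used for $U_m^t$. By (4), conditioning on these gives $U_m^t$ the same law as conditioning on $H_m^t$ alone. That law is uniform, which proves (5).

**Step 2: The hard distributions.** The feature vector $X_m$ consists of $U_m^0$ and a $T\times K$ array. For $J\in\{1,\dots,K\}^T$, entry $(t,J_t)$ of the array is $U_m^t$. All other entries are independent and uniform.

For each $j\in\{1,\dots,K\}^T$, the model $f_{m,j}$ starts from $U_m^0$, applies $\Psi_m^1,\dots,\Psi_m^T$ using entries $(1,j_1),\dots,(T,j_T)$, and returns the $\mathcal Z$ component. Then $f_{m,J}(X_m)=Z_m$, so $\mu$ is a profile for every $J$.

Let $J$ be uniform, fix the protocol's randomness, and put $\omega=(J,\mathbf Y,\mathbf U)$. Write $\pi_{t,m}$ for the message of organization $m$ in round $t$, and $\pi_{<t}$ for all messages of earlier rounds.

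Consider an input for organization $m$ in which $\mathbf U_m^0$ and the planted columns of layers $1,\dots,s$ are taken from $\omega$, while all other columns are independent and uniform. Let $a_m^{t,s}$ be the probability that this input produces $\pi_{1,m},\dots,\pi_{t,m}$ when fed the preceding messages of $\pi$. It depends only on the training labels, $J_{1:s}$, $\mathbf U_m^{0:s}$, $\pi_{<t}$, and $\pi_{t,m}$. Set $a_m^{0,0}=1$. The true law satisfies
$$P(\pi\mid\omega)=\prod_ma_m^{T,T}.$$

**Step 3: A process that uses one more layer per round.** Define $Q$ with the same law of $\omega$. In round $t$, the organizations independently draw their messages with probabilities
$$q_{t,m}=a_m^{t,t-1}/a_m^{t-1,t-1}.$$
These sum to one over $\pi_{t,m}$. If the denominator is zero, the organization sends a fixed permitted message and $q_{t,m}=1$.

Under $Q$, the transcript depends on the test example only through $(U_m^{0:T-1})_m$. This is a function of $H^T$ and independent noise. The risk under $Q$ is therefore at least $R(Y\mid H^T)=V_T(\mu)$.

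**Step 4: Comparing the two processes.** Put
$$\rho_{t,m}=\min\{1,a_m^{t,t}/a_m^{t,t-1}\},\qquad w_{t,m}=\prod_{s<t}\rho_{s,m},$$
with $\rho_{t,m}=0$ if its denominator vanishes. Telescoping gives $P(\pi\mid\omega)\ge Q(\pi\mid\omega)\prod_{t,m}\rho_{t,m}$; this is trivial if any factor $\rho_{t,m}$ is zero. Consequently,
$$\mathrm{TV}(P,Q)\le\sum_m\mathbb E_Q\Big[1-\prod_t\rho_{t,m}\Big]=\sum_{m,t}\mathbb E_Q[w_{t,m}(1-\rho_{t,m})]. \tag{6}$$

Fix $m,t$, and let
$$\mathcal D=(\mathbf Y,J_{1:t-1},\mathbf U_m^{0:t-1},\pi_{<t},\pi_{t,m}).$$
Under $Q$, the messages in $\mathcal D$ use only layers up to $t-1$ of organization $m$ and layers up to $t-2$ of the others. By (5), conditionally on $\mathcal D$, the index $J_t$ and the column $\mathbf U_m^t$ are independent and uniform.

Both $w_{t,m}$ and $a_m^{t,t-1}$ are functions of $\mathcal D$, and the latter is almost surely positive when the former is. On that event, Lemma 2 applied to the $K$ columns of layer $t$ gives
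$$\mathbb E_Q[1-\rho_{t,m}\mid\mathcal D]\le\sqrt{\frac{\log(1/a_m^{t,t-1})}{2K}}.$$

Telescoping again gives $a_m^{t,t-1}\ge w_{t,m}\prod_{s\le t}q_{s,m}$. Put $I_m=\sum_{s\le T}\log(1/q_{s,m})$. For $0<w\le1$, we have $w\sqrt{I_m+\log(1/w)}\le\sqrt{I_m+1}$. Each term of (6) is thus at most $\mathbb E_Q\sqrt{(I_m+1)/(2K)}$.

Finally, $\sum_mI_m=\log(1/Q(\pi\mid\omega))$ has expectation at most $B$. The Cauchy–Schwarz inequality yields
$$\mathrm{TV}(P,Q)\le T\sqrt{\frac{M(B+M)}{2K}}.$$
Together with Step 3, this proves the bound for the average over $J$, and hence for some $J$. ∎

### B.5 Convergence in the number of rounds

*Proof of Theorem 2(c).* For an admissible $W$, take $S_m=(W,Z_m)$. Since $\mathrm{Law}(Y\mid S_m)=\mathrm{Law}(Y\mid W)$, induction shows that every $H^t$ is a function of $W$. Thus $R(Y\mid H^T)\ge R(Y\mid W)$, and $V_T\ge V$.

For the upper bound we use smoothing and acceleration [27]. Fix any information structure for $\mu$. Consider the Hilbert space of tuples $(F_1,\dots,F_M)$ of square-integrable scores, where $F_m$ is a function of $S_m$. The objective
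$$\mathcal L(F)=\mathbb EL_\beta\Big(\sum_mF_m,Y\Big)$$
is convex and has a $(2M/\beta)$-Lipschitz gradient. By Lemma 1, a ball of constant radius about zero contains a tuple with objective at most $V(\mu)+\beta\log|\mathcal P|$.

For a convex objective with a $\lambda$-Lipschitz gradient on a ball of radius $D$, accelerated projected gradient descent from the center has error at most $2\lambda D^2/(T+1)^2$ after $T$ gradient evaluations. This is [28, Theorem 4.4], whose proof applies unchanged in a Hilbert space. Projection onto our ball is a rescaling. Hence all iterates and query points are linear combinations, with deterministic coefficients, of gradients already evaluated.

Suppose inductively that the $t$th query point is a function of $H^{t-1}$. Block $m$ of its gradient is
$$\mathbb E\Big[\nabla_sL_\beta\Big(\sum_{m'}F_{m'},Y\Big)\ \Big|\ S_m\Big].$$
This is the integral of a fixed function of $\theta^{t-1}$ against $b_m^t$, so it is a function of $H^t$. The final iterate is therefore a function of $H^T$. Applying the decoder to the sum of its blocks gives
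$$R(Y\mid H^T)\le V(\mu)+\beta\log|\mathcal P|+\frac C{\beta T^2}.$$
Set $\beta=1/T$ and take the supremum over information structures. ∎
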